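# Mutual Information Optimal Density Control of Noise-Free Linear Systems and Optimal Transport with a Rate–Distortion Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global optimal value of mutual information (MI) optimal density control for reachable discrete-time linear systems without process noise. Policies and priors are unrestricted. The boundary laws need only finite second moments and, for the target, finite entropy. We show that the optimal value equals that of a static optimal transport problem with a rate–distortion cost, up to an explicit error. The error consists of an entropy term of the target and logarithms of the horizon and of the value, with coefficients polynomial in the dimensions. This yields the continuous-time limit. It also yields convex formulations, with errors of the same kind, for scalar states and for one-sided terminal constraints. For nondegenerate centered Gaussian boundary laws, two convex programs produce a Gaussian prior whose cost is at most twice the global optimum plus an explicit log-determinant term. For the integrator with a free horizon, the least energy under a leakage budget $b$ is $(d^2+o(1))/(2b)$ as $b\to\infty$, where $d$ is a transport distance dual to the sub-Gaussian norm. For Gaussian mixture targets, Gaussian priors can lose an unbounded factor.

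## 1 Introduction

The classical density control problems for linear systems reduce to static transport problems. Minimum energy steering is optimal transport with a quadratic cost determined by the reachability Gramian [4]. Maximum entropy steering is a Schrödinger bridge problem [5]. Its value approaches the transport cost as the noise vanishes [6], with a logarithmic correction [7].

Enami and Kashima [1] introduced MI optimal density control, which also penalizes the information that each input reveals about the current state. Without process noise and with injective input matrices, they identified it with a generalized Schrödinger bridge with reference refinement, a model related to [8]. Their analysis takes the marginals and the priors to be Gaussian. The problem is nonconvex, and they prove coordinate-wise optimality of the nondegenerate cluster points of an alternating algorithm. This leaves open the global optimum, the loss due to Gaussian priors, and non-Gaussian marginals. The related regulator problems in [2, 3] are also studied within Gaussian classes. An exact convex formulation is known for directed information [9], which is a different cost.

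To our knowledge, the transport problem behind MI optimal density control has not been identified. Information constrained transport [10] bounds the information between the two endpoints. Here the cost is the information between the state and the input at every step, and the reference noise is itself optimized. The static problem that we obtain is nonlinear in the coupling, as in cost-regularized transport [11].

**Contributions.** All results concern reachable systems without process noise and boundary laws with finite second moments.

1. We define a transport value $\mathcal W$ and compare it with the optimal value $V$ over all policies and priors. If the target has finite entropy, then
$$|V-\mathcal W|\le c\,n\log(2+\mathcal W)+c\,n^2m^2\log(2T)+\Delta .$$
Here $n,m$ are the state and input dimensions, $T$ is the horizon, $c$ is an absolute constant, and $\Delta$ is an entropy increment of the target (Theorem 1). Under fast sampling this identifies the limit of $V/T$, with error $O(\log T/T)$.

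2. For nondegenerate centered Gaussian marginals, we compute an initial prior for the algorithm of [1] by convex optimization. Every iterate then costs at most $2V$ plus a log-determinant term (Theorem 2). The factor is independent of the dimensions and of the system.

3. For the integrator, we prove a sharp lower bound on leakage in terms of energy, valid for every horizon. For targets of finite entropy, we determine the exact asymptotic trade-off (Theorem 3).

Our convex programs use barycentric transport [12], whose Gaussian case with a fixed quadratic cost is analyzed in [13]. Bounding a correlation by MI and a sub-Gaussian constant is a known device [14]. Theorem 3 resembles the thermodynamic speed limits of [15], which involve different costs and a different distance.

**Organization.** Section 2 states the control and transport problems, and Section 3 compares them. Section 4 treats Gaussian marginals, and Section 5 treats long horizons. Section 6 gives two examples, and Section 7 concludes.

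**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $|A|$ for the determinant, and $\|q\|_2:=(\mathbb E\|q\|^2)^{1/2}$. KL divergence, MI and differential entropy are $\mathcal D[\cdot\|\cdot]$, $\mathcal I(\cdot;\cdot)$ and $h(\cdot)$. The couplings of $\mu$ and $\nu$ form the set $\Pi(\mu,\nu)$. The letter $c$ denotes absolute constants. Probability spaces are enlarged when needed.

A random vector $p$ is called *sub-Gaussian* if $\mathbb Ee^{a^\top p}\le e^{\|a\|^2/2}$ for all $a$. Such a vector has $\mathbb Ep=0$ and $\mathbb Epp^\top\preceq I$.

We write $\nu'\le_{\rm cx}\nu$ if $\int f\,d\nu'\le\int f\,d\nu$ for all convex $f$. By Strassen's theorem [16], this holds if and only if there are $y'\sim\nu'$ and $y\sim\nu$ with $\mathbb E[y|y']=y'$.

## 2 Formulation of the Control and Transport Problems

### 2.1 MI Optimal Density Control

**Problem 1.** Let $\mu_{\rm ini}$ and $\nu$ be laws on $\mathbb R^n$ with finite second moments. Determine
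$$V:=\inf_{\pi,\rho}J(\pi,\rho),\qquad J(\pi,\rho):=\mathbb E\sum_{k=0}^{T-1}\Big(\tfrac12\|u_k\|^2+\mathcal D[\pi_k(\cdot|x_k)\|\rho_k]\Big),$$
subject to
$$x_{k+1}=A_kx_k+B_ku_k,\quad u_k\sim\pi_k(\cdot|x_k),\quad x_0\sim\mu_{\rm ini},\quad x_T\sim\nu .$$
Each $\pi_k$ is an arbitrary Markov kernel, and each $\rho_k$ is an arbitrary law on $\mathbb R^m$.

The best prior for a given policy is the law of $u_k$. Hence $V=\inf_\pi(\mathcal E/2+\mathcal L)$, where
$$\mathcal E:=\sum_k\mathbb E\|u_k\|^2,\qquad \mathcal L:=\sum_k\mathcal I(x_k;u_k)$$
are the *energy* and the *leakage*. Define
$$\Phi:=A_{T-1}\cdots A_0,\qquad C_k:=A_{T-1}\cdots A_{k+1}B_k,\qquad G:=\sum_kC_kC_k^\top .$$
We assume $G\succ0$ throughout. Let $\mu$ be the law of $x:=\Phi x_0$, and write $y:=x_T$. The *displacement* is
$$S:=y-x=\sum_kC_ku_k .$$
Put $u=(u_0,\dots,u_{T-1})$ and $\mathrm{TC}(u):=\sum_k\mathcal I(u_k;u_0,\dots,u_{k-1})$. We also write $\rho$ for the product of the $\rho_k$.

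The following lemma adapts the path-space argument of [1, Sections 4 and 5].

**Lemma 1.** *For every $\rho$, the infimum of $J(\pi,\rho)$ over feasible policies equals*
$$\inf_P\ \tfrac12\mathcal E+\mathcal D[P\|\mu\otimes\rho],\tag{1}$$
*where $P$ ranges over laws of $(x,u)$ with $x\sim\mu$ and $x+\sum_kC_ku_k\sim\nu$. Moreover, every feasible policy satisfies*
$$\mathcal L\ge\mathcal I(x;u)+\mathrm{TC}(u).\tag{2}$$

**Proof.** By the chain rule, the KL part of $J$ equals $\mathcal D[\mathrm{law}(x_0,u)\|\mu_{\rm ini}\otimes\rho]$. Data processing bounds this below by $\mathcal D[\mathrm{law}(x,u)\|\mu\otimes\rho]$. Taking $\rho_k=\mathrm{law}(u_k)$ gives (2).

Conversely, given $P$, draw $x_0\sim\mu_{\rm ini}$ and then $u\sim P(\cdot|x=\Phi x_0)$. The two divergences above are now equal. Define the states by the dynamics, and let $\pi_k$ be the conditional law of $u_k$ given $x_k$. By induction, $\pi$ reproduces the law of each pair $(x_k,u_k)$. It is therefore feasible and has the same energy. By the chain rule and convexity of $\mathcal D$, its KL cost is at most $\mathcal D[P\|\mu\otimes\rho]$. ∎

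**Remark 1.** If every $B_k$ is injective, then $(x_0,u)$ and the state path determine each other. The proof then shows that $V$ is also the value of the generalized Schrödinger bridge problem of [1], with the reference refined over all independent noise laws.

### 2.2 Optimal Transport with a Rate–Distortion Cost

For a square integrable random vector $q$ in $\mathbb R^m$, define
$$H(q):=\sup_v\Big\{\mathbb E\big[q^\top v-\tfrac12\|v\|^2\big]-\mathcal I(q;v)\Big\}=\tfrac12\|q\|_2^2-\inf_v\Big\{\tfrac12\|q-v\|_2^2+\mathcal I(q;v)\Big\}.\tag{3}$$
Here $v$ ranges over square integrable vectors jointly distributed with $q$. The last infimum is the rate–distortion problem of the source $q$ in Lagrangian form. Clearly $H\ge0$. For a law $\varrho$ on $\mathbb R^m$, set
$$Z_\varrho(q):=\int e^{q^\top v-\|v\|^2/2}\varrho(dv).$$

**Lemma 2.**

(a) *$H(q)=\sup_\varrho\mathbb E\log Z_\varrho(q)$. In particular, $H$ is convex, does not increase under conditional expectation, and vanishes at sub-Gaussian vectors.*

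(b) *$H(tq)\le t^2H(q)$ for $0<t\le1$, and $H(q)-H(q')\le2\|q\|_2\|q-q'\|_2$.*

(c) *We have*
$$H(q)\ge\sup_{0\preceq\Theta\prec I}\tfrac12\big(\mathbb E[q^\top\Theta q]+\log|I-\Theta|\big),$$
*with equality for centered Gaussian $q$. In particular, $H(q)\ge\frac14\|q\|_2^2-m$.*

**Proof.** (a) Write $\mathcal I(q;v)=\min_\varrho\mathbb E\,\mathcal D[\mathrm{law}(v|q)\|\varrho]$. For fixed $\varrho$, the Gibbs variational principle gives the value $\log Z_\varrho(q)$, attained only by
$$\kappa(dv|q)=Z_\varrho(q)^{-1}e^{q^\top v-\|v\|^2/2}\varrho(dv).\tag{4}$$
This kernel yields a square integrable $v$. Indeed, $\frac12\int\|v-q\|^2d\kappa\le\frac12\|q\|^2-\log Z_\varrho(q)$, and the finite convex function $\log Z_\varrho$ has an affine minorant. Convexity of $\log Z_\varrho$ gives the first two consequences. For sub-Gaussian $q$, we have $\mathbb E\log Z_\varrho(q)\le\log\mathbb EZ_\varrho(q)\le0$.

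(b) For the first claim, substitute $v=tv'$ in (3). For the second, it suffices to consider those $v$ with nonnegative objective in (3), and these satisfy $\|v\|_2\le2\|q\|_2$. Draw $v$ independently of $q'$ given $q$, so that $\mathcal I(q';v)\le\mathcal I(q;v)$. Now apply the Cauchy–Schwarz inequality.

(c) If $\varrho=\mathcal N(0,R)$ and $\Theta=I-(I+R)^{-1}$, then
$$e^{-\|v\|^2/2}\varrho(dv)=|I-\Theta|^{1/2}\,\mathcal N(0,\Theta)(dv).\tag{5}$$
With (a), this gives the inequality. Now let $q$ be centered Gaussian with covariance eigenvalues $\lambda_i$. The reverse water-filling formula [17, Chapter 10] gives $H(q)=\frac12\sum_{\lambda_i>1}(\lambda_i-1-\log\lambda_i)$. This value is attained by the $\Theta$ with the same eigenvectors and with eigenvalues $1-1/\max\{\lambda_i,1\}$. The last claim follows from $\Theta=I/2$. ∎

**Problem 2.** With $H_C(p):=\sum_kH(C_k^\top p)$, determine
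$$\mathcal W:=\inf_{\mathrm{law}(x,y)\in\Pi(\mu,\nu)}\Psi(y-x),\qquad\Psi(S):=\sup_p\big\{\mathbb E[p^\top S]-H_C(p)\big\}.$$
The *costate* $p$ ranges over square integrable vectors in $\mathbb R^n$ jointly distributed with $S$.

If the information term is deleted from (3), then $\Psi(S)$ becomes the classical cost $\frac12\mathbb E[S^\top G^{-1}S]$. With it, Lemma 2(c) gives
$$0\le\Psi(S)\le\mathbb E[S^\top G^{-1}S]+mT.\tag{6}$$
The functional $\Psi$ is convex in the random vector $S$. By Lemma 2(a), one may replace $p$ by $\mathbb E[p|S]$, so costates that are functions of $S$ suffice. Strassen's theorem then shows that $\Psi$ is nondecreasing in the convex order.

## 3 Reduction of MI Optimal Density Control to Optimal Transport

When $h(\nu)$ is finite, define
$$\Delta:=h(\nu*\mathcal N(0,G))-h(\nu)\in[0,\infty).$$
For example, if $\nu$ is a Gaussian mixture whose component covariances dominate $\Sigma\succ0$, data processing gives $\Delta\le\frac12\log|I+\Sigma^{-1}G|$.

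**Theorem 1.** *Suppose that $G\succ0$. Then*
$$V\ge\mathcal W-n-n\log(1+2\mathcal W/n).\tag{7}$$
*If in addition $h(\nu)$ is finite, then*
$$V\le\mathcal W+\tfrac n2\log(1+\mathcal W)+c\,n^2m^2\log(2T)+\Delta.\tag{8}$$

### 3.1 Lower Bound for All Policies

**Lemma 3.** *Let $u$ and $z\in\mathbb R^n$ be square integrable, and let $S=\sum_kC_ku_k$. Then*
$$\mathbb E[z^\top S]-H_C(z)\le\tfrac12\mathcal E+\mathrm{TC}(u)+\mathcal I(z;u).$$

**Proof.** By (3) and data processing,
$$\mathbb E[z^\top C_ku_k]\le H(C_k^\top z)+\tfrac12\mathbb E\|u_k\|^2+\mathcal I(z;u_k).$$
Sum over $k$ and use
$$\sum_k\mathcal I(z;u_k)\le\sum_k\mathcal I(u_k;z,u_0,\dots,u_{k-1})=\mathrm{TC}(u)+\mathcal I(z;u).\qquad∎$$

A costate may carry infinite information about $u$. We therefore blur it, using the fact that a Gaussian vector has the smallest $H$ for a given covariance.

**Proof of (7).** We may assume $\mathcal W>0$. Take a feasible pair with finite cost $J$ and a costate $p=p(S)$. For $\delta\in(0,1)$, set
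$$z=(1-\delta)p+\delta\xi,$$
where $\xi\sim\mathcal N(0,\mathrm{Cov}\,p)$ is independent of everything else. Lemma 2(c) gives $H_C(\xi)\le H_C(p)$, so $H_C(z)\le H_C(p)$ by convexity. The Gaussian channel bound gives
$$\mathcal I(z;u)\le\mathcal I(z;p)\le\tfrac n2\log\frac{\delta^2+(1-\delta)^2}{\delta^2}\le n\log\frac1\delta .$$
Lemma 3 and (2) now imply
$$(1-\delta)\mathbb E[p^\top S]-H_C(p)\le J+n\log(1/\delta).$$
Replace $p$ by $(1-\delta)p$, use Lemma 2(b), and take the supremum over $p$. This yields $(1-\delta)^2\mathcal W\le J+n\log(1/\delta)$. The choice $\delta=n/(n+2\mathcal W)$ proves (7). ∎

### 3.2 Construction of Nearly Optimal Policies

We first find inputs that produce the required displacement on average. Their form comes from the classical optimality conditions of rate–distortion theory [17].

**Lemma 4.** *Let $S$ be square integrable, and let $\omega$ be a function of $S$ with finitely many values. There are a costate $p=p(\omega)$ and priors $\rho_k$ with the following properties. Put $q_k=C_k^\top p$. Let $\kappa_k(\cdot|\omega)$ be the kernel (4) for $(\rho_k,q_k)$, and let $u_k\sim\kappa_k(\cdot|\omega)$. Then*

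(i) *$\sum_kC_k\mathbb E[u_k|\omega]=\mathbb E[S|\omega]$;*

(ii) *$\frac12\sum_k\mathbb E\|u_k\|^2\le\mathbb E[p^\top S]-\sum_k\mathbb E\log Z_{\rho_k}(q_k)\le\Psi(S)$;*

(iii) *each $q_k-u_k$ is sub-Gaussian.*

**Proof.** On the finite dimensional space of $\mathbb R^m$-valued functions $f(\omega)$, define
$$L(f):=\inf\big\{\tfrac12\mathbb E\|v\|^2+\mathcal I(\omega;v):\mathbb E[v|\omega]=f\big\}.$$
This is finite, since $v=f$ is allowed. It is convex by mixing kernels, and $L(f)\ge\frac12\|f\|_2^2$. The infimum is attained: bounded second moments give tightness and convergence of conditional means, and both terms are weakly lower semicontinuous. The computation in Lemma 2(a) shows that the convex conjugate of $L$, for the pairing $\mathbb E[q^\top f]$, is $H$.

Minimize $\sum_kL(f_k)$ subject to $\sum_kC_kf_k=\mathbb E[S|\omega]$. The constraint is feasible because $G\succ0$, and the objective is finite, convex and coercive. There are thus a minimizer and a multiplier $p(\omega)$ with
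$$L(f_k)=\mathbb E[q_k^\top f_k]-H(q_k).$$
Let $u_k$ attain $L(f_k)$, and let $\rho_k$ be its law. Then (i) holds. The kernel of $u_k$ and the prior $\rho_k$ jointly attain the supremum defining the conjugate. Hence the kernel is (4), and $\mathbb E\log Z_{\rho_k}(q_k)=H(q_k)$. The middle expression in (ii) therefore equals both $\sum_kL(f_k)$ and $\mathbb E[p^\top S]-H_C(p)$, which proves (ii).

Finally, $\rho_k$ maximizes $\varrho\mapsto\mathbb E\log Z_\varrho(q_k)$. Let $\rho_k^a$ be its translate by $a\in\mathbb R^m$. Differentiating along $(1-t)\rho_k+t\rho_k^a$ at $t=0$ gives
$$1\ge\mathbb E\frac{Z_{\rho_k^a}(q_k)}{Z_{\rho_k}(q_k)}=\mathbb E\,e^{a^\top(q_k-u_k)-\|a\|^2/2}.$$
This is (iii). ∎

Independent samples from these kernels can miss the displacement by an amount of order $\sqrt T$, which is too large for (8). We reduce the error by splicing several sample paths. The next lemma shows that polynomially many splicing patterns in $T$ suffice, so choosing one costs only logarithmic information. Its proof uses iterated rounding in the manner of Beck and Fiala [18].

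**Lemma 5.** *For all $n,T\ge1$, there is a family $\mathcal S$ of maps $\sigma:\{0,\dots,T-1\}\to\{1,\dots,T\}$, with $\log\#\mathcal S\le c\,n^2\log(2T)$, that has the following property. For any vectors $a_k^j\in\mathbb R^n$ of norm at most $r$, some $\sigma\in\mathcal S$ satisfies*
$$\Big\|\sum_ka_k^{\sigma(k)}-\frac1T\sum_{j=1}^T\sum_ka_k^j\Big\|^2\le nr^2 .$$

**Proof.** Let $\bar a$ be the average of the $T$ sums $\sum_ka_k^j$. By Carathéodory's theorem, it is a convex combination of $n+1$ of them, with indices $j_0,\dots,j_n$. Append zero vectors so that there are $2^D$ times, where $D=\lceil\log_2T\rceil$.

We maintain probability vectors $\lambda_k=(\lambda_{k,0},\dots,\lambda_{k,n})$ such that
$$\sum_{k,i}\lambda_{k,i}a_k^{j_i}=\bar a .\tag{9}$$
After round $\ell$, at most $n$ dyadic blocks of length $2^{D-\ell}$ are *open*. The vector $\lambda_k$ is constant on each open block and is a coordinate vector outside them. Initially the whole time interval is open and carries the Carathéodory weights.

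In each round, halve all open blocks, obtaining $b\le2n$ blocks. The assignments of a probability vector to each of these blocks that preserve (9) form a nonempty bounded polytope. It is defined by nonnegativity and $b+n$ equations, so a vertex has at most $b+n$ positive coordinates. Each block uses at least one, so at most $n$ blocks use more than one. Move to a vertex and keep only those blocks open.

After $D$ rounds, at most $n$ times are open. Independently for each $k$, choose $\sigma(k)=j_i$ with probability $\lambda_{k,i}$. The expected squared error is at most $nr^2$, so some outcome satisfies the bound.

The resulting map is determined by the indices $j_i$, the status of each halved block in each round, and the final labels of the open times. A status is either "open" or one of $n+1$ labels. Over all possible input vectors, at most $T^{n+1}(n+2)^{2nD+n}$ maps can therefore arise. Let $\mathcal S$ consist of these maps. ∎

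**Proof of (8).** Fix a coupling $(x,y)$ of $\mu$ and $\nu$, and put $S=y-x$ and $\psi=\Psi(S)$. It suffices to prove (8) with $\psi$ in place of $\mathcal W$.

*Step 1: coordinates.* The quantities (1), $\Psi$ and $\Delta$ are invariant under an invertible linear map applied to $x$, $y$ and all $C_k$. Among the columns of the $C_k$, select $n$ whose determinant has the largest absolute value. Change coordinates so that they form the identity matrix. Then $G\succeq I$. By Cramer's rule, all entries of $C_k$ lie in $[-1,1]$, so $\|C_k\|^2\le nm$.

Let $\iota_k\in\mathbb R^{m\times n}$ have entry $(a,i)$ equal to one if the $i$th selected column is column $a$ of $C_k$, and zero otherwise. Then
$$\sum_kC_k\iota_k=I,\qquad\sum_k\iota_k^\top\iota_k=I.\tag{10}$$

Choose a finite-valued $\omega=\omega(S)$ such that $\bar S:=\mathbb E[S|\omega]$ satisfies $\|S-\bar S\|_2\le1$, and apply Lemma 4. The coordinates of $p$ are $n$ distinct coordinates of $(q_0,\dots,q_{T-1})$. Parts (ii) and (iii) therefore give
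$$\|p\|_2^2\le4\psi+2n.\tag{11}$$

*Step 2: splicing.* Given $(x,y)$, draw independent $u_k^j\sim\kappa_k(\cdot|\omega)$ for $j=1,\dots,T$ and all $k$. Put $M=\max_{j,k}\|u_k^j-q_k\|$.

If $X\in\mathbb R^m$ is sub-Gaussian and $g$ is an independent standard Gaussian vector, then
$$\mathbb Ee^{\|X\|^2/4}=\mathbb Ee^{X^\top g/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{m/2}.$$
Thus $\mathbb Ee^{M^2/4}\le T^22^{m/2}$, and Jensen's inequality gives
$$\mathbb EM^2\le8m\log(2T).\tag{12}$$

Let $\bar s=T^{-1}\sum_{j,k}C_ku_k^j$. Its conditional mean is $\bar S$, and conditional independence gives
$$\|\bar s-\bar S\|_2^2\le\frac1T\sum_k\|C_k(u_k^1-q_k)\|_2^2\le nm .$$
Apply Lemma 5 to $a_k^j=C_k(u_k^j-q_k)$ with $r=\sqrt{nm}\,M$. Take the first suitable $\sigma$ in a fixed ordering of $\mathcal S$, and set $\tilde u_k=u_k^{\sigma(k)}$. Then $\|\sum_kC_k\tilde u_k-\bar s\|^2\le n^2mM^2$. Combining these estimates,
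$$\Big\|S-\sum_kC_k\tilde u_k\Big\|_2^2\le c\,n^2m^2\log(2T).\tag{13}$$

For each fixed map in $\mathcal S$, the spliced sequence has conditional law $\bigotimes_k\kappa_k(\cdot|\omega)$. A union bound shows that $\mathrm{law}(\tilde u|\omega)$ has density at most $\#\mathcal S$ with respect to this product. Also, $\tilde u$ is independent of $x$ given $\omega$. Convexity of $\mathcal D$ and (4) yield
$$\mathcal D[\mathrm{law}(x,\tilde u)\|\mu\otimes\rho]\le\log\#\mathcal S+\sum_k\mathbb E\big[q_k^\top\tilde u_k-\tfrac12\|\tilde u_k\|^2-\log Z_{\rho_k}(q_k)\big].\tag{14}$$

*Step 3: exact matching.* Put $\tau=(1+\psi)^{-1/2}$. Let $o=y+\zeta$, where $\zeta\sim\mathcal N(0,\tau^2I)$ is independent of everything above. Draw $y'$ from the conditional law of $y$ given $o$, independently of all other variables given $o$.

The pairs $(y',o)$ and $(y,o)$ have the same law. Hence $y'\sim\nu$ and $\|y'-y\|_2\le2\tau\sqrt n$. Since $\tau^2I\preceq G$,
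$$h(y'|x,\tilde u)\ge h(y'|o)=h(y)+h(\zeta)-h(y+\zeta)\ge\tfrac n2\log(2\pi e\tau^2)-\Delta.\tag{15}$$

Define the residual and the corrected inputs by
$$\epsilon:=y'-x-\sum_kC_k\tilde u_k,\qquad\hat u_k:=\tilde u_k+\iota_k\epsilon .$$
By (10), $x+\sum_kC_k\hat u_k=y'$, so the law of $(x,\hat u)$ is feasible in (1). By (13),
$$\|\epsilon\|_2^2\le c\,n^2m^2\log(2T).\tag{16}$$

*Step 4: cost.* Take the priors $\hat\rho_k=\rho_k*\mathcal N(0,\iota_k\iota_k^\top)$. Different $\iota_k$ read disjoint sets of coordinates. Hence $\hat\rho$ is the image of $\rho\otimes\mathcal N(0,I)$ under $(u,g)\mapsto(u_k+\iota_kg)_k$. Data processing, the chain rule and (15) give
$$\begin{aligned}\mathcal D[\mathrm{law}(x,\hat u)\|\mu\otimes\hat\rho]&\le\mathcal D[\mathrm{law}(x,\tilde u,\epsilon)\|\mu\otimes\rho\otimes\mathcal N(0,I)]\\&\le\mathcal D[\mathrm{law}(x,\tilde u)\|\mu\otimes\rho]+\tfrac12\|\epsilon\|_2^2+\tfrac n2\log(1+\psi)+\Delta .\end{aligned}\tag{17}$$
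We have $\sum_k\iota_k^\top q_k=p$ and $\|\sum_k\iota_k^\top(\tilde u_k-q_k)\|\le\sqrt nM$. Therefore
$$\tfrac12\sum_k\|\hat u_k\|^2\le\tfrac12\sum_k\|\tilde u_k\|^2+p^\top\epsilon+\tfrac n2M^2+\|\epsilon\|^2.\tag{18}$$

Now combine (14), (17) and the expectation of (18). The energies of $\tilde u$ cancel, and $\sum_kq_k^\top\tilde u_k+p^\top\epsilon=p^\top S+p^\top(y'-y)$. Lemmas 1 and 4(ii) give
$$V\le\psi+\mathbb E[p^\top(y'-y)]+\log\#\mathcal S+\tfrac n2\mathbb EM^2+\tfrac32\|\epsilon\|_2^2+\tfrac n2\log(1+\psi)+\Delta .$$
By (11), $\mathbb E[p^\top(y'-y)]\le2\tau\sqrt{n(4\psi+2n)}\le5n$. Lemma 5, (12) and (16) complete the proof. ∎

**Remark 2.** The construction describes nearly optimal priors. The prior at time $k$ is an optimal reproduction law for compressing the projected costate $C_k^\top p$. It is convolved with a Gaussian at no more than $n$ times.

### 3.3 Continuous-Time Limit

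Consider $\dot x=A(t)x+B(t)u$ on $[0,1]$, with $A$ continuous and $B$ Lipschitz. Let $\Phi(1,t)$ be the transition matrix, and put $C(t)=\Phi(1,t)B(t)$. Let $V_T$ be the value of Problem 1 for the zero-order hold discretization with period $1/T$. Then $V_T/T$ is the optimal time-integrated cost.

**Corollary 1.** *Suppose that $\int_0^1C(t)C(t)^\top dt\succ0$ and that $h(\nu)$ is finite. Then, as $T\to\infty$,*
$$\frac{V_T}{T}=\inf_{\Pi(\mu,\nu)}\sup_p\Big\{\mathbb E[p^\top(y-x)]-\int_0^1H(C(t)^\top p)\,dt\Big\}+O\Big(\frac{\log T}{T}\Big).$$

**Proof.** We have $C_k=\bar C_k/T$, where $\bar C_k$ is the average of $C$ over the $k$th sampling interval. Replacing $p$ by $Tp$ gives
$$\frac{\Psi(S)}T=\sup_p\Big\{\mathbb E[p^\top S]-\frac1T\sum_kH(\bar C_k^\top p)\Big\}.$$
The matrices $T^{-1}\sum_k\bar C_k\bar C_k^\top$ converge to the positive definite Gramian. By Lemma 2(c), this supremum and the one in the statement can be restricted to a common ball in $L^2$, uniformly over couplings and large $T$. Since $C$ is Lipschitz, Lemma 2(b) shows that the two objectives differ by $O(1/T)$ on that ball.

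In particular $\mathcal W=O(T)$. Also $G=O(1/T)$, so $\Delta$ is bounded. Divide the bounds of Theorem 1 by $T$. ∎

### 3.4 Two Convex Cases

In safety applications, one often only needs the terminal state to be no more dispersed than a given law. The constraint $\mathrm{law}(x_T)\le_{\rm cx}\nu$ expresses this. Between centered Gaussian laws, it is the usual upper bound on the covariance.

**Corollary 2.** *Suppose that $G\succ0$.*

(a) *If $n=1$, then $\mathcal W=\Psi(F_\nu^{-1}(U)-F_\mu^{-1}(U))$, where $F^{-1}$ denotes the quantile function and $U$ is uniform on $(0,1)$. Thus $\mathcal W$ is the value of a concave maximization over $p\in L^2(0,1)$.*

(b) *Let $n$ be arbitrary and $h(\nu)$ finite. Let $V^\le$ be the value of Problem 1 under the terminal constraint $\mathrm{law}(x_T)\le_{\rm cx}\nu$. The problem*
$$\mathcal W^\le:=\inf_{\Pi(\mu,\nu)}\Psi(\mathbb E[y|x]-x)$$
*is convex in the coupling, and*
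$$0\le V^\le-\mathcal W^\le\le\tfrac{3n}2\log(1+\psi_0)+c\,n^2m^2\log(2T)+\Delta'.$$
*Here $\psi_0$ is $\Psi(y-x)$ for the independent coupling, which is bounded by (6), and $\Delta'=\frac12\log|2\pi e(\mathrm{Cov}\,\nu+G)|-h(\nu)$.*

**Proof.** (a) The quantile coupling minimizes $\mathbb Ef(y-x)$ for every convex $f$ [19, Chapter 2]. The claim follows because $\Psi$ is monotone in the convex order.

(b) Convexity holds because $\mathbb E[y|x]\in L^2(\mu)$ is affine in the coupling.

Take a feasible pair with finite cost $J$. By Strassen's theorem, we can adjoin $y\sim\nu$ with $\mathbb E[y|x,x_T]=x_T$. For a costate that is a function of $x$, Lemma 3 and (2) give
$$\mathbb E\big[p^\top(\mathbb E[y|x]-x)\big]-H_C(p)\le J .$$
Hence $V^\le\ge\mathcal W^\le$.

For the upper bound, take a coupling with $\psi:=\Psi(\mathbb E[y|x]-x)\le\psi_0$. This does not affect the infimum, since the independent coupling qualifies. Let $y''\sim\nu$ be independent of $x$, put $\delta=1/(1+\psi_0)$, and define
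$$y_\delta=(1-\delta)\mathbb E[y|x]+\delta y''.$$
Then $\mathrm{law}(y_\delta)\le_{\rm cx}\nu$ and $h(y_\delta)\ge h(\nu)+n\log\delta$. Thus the quantity $\Delta$ for $\mathrm{law}(y_\delta)$ is at most $\Delta'+n\log(1+\psi_0)$. Convexity gives $\Psi(y_\delta-x)\le\min\{\psi+1,\psi_0\}$. Apply (8) to the target $\mathrm{law}(y_\delta)$. ∎

## 4 Global Approximation for Gaussian Marginals

We now take the setting of [1] without process noise. Let the $A_k$ be invertible, $\mu_{\rm ini}=\mathcal N(0,\Sigma_{\rm ini})$ and $\nu=\mathcal N(0,\Sigma_1)$, with $\Sigma_{\rm ini},\Sigma_1\succ0$. Then $\mu=\mathcal N(0,\Sigma_0)$ with $\Sigma_0=\Phi\Sigma_{\rm ini}\Phi^\top$. For $\Theta=(\Theta_k)_k$, put
$$G_\Theta:=\sum_kC_k\Theta_kC_k^\top,\qquad\varphi(\Theta):=-\tfrac12\sum_k\log|I-\Theta_k| .$$

**Problem 3.** For $\Sigma,\Sigma'\succ0$, determine
$$w(\Sigma,\Sigma'):=\inf_{0\prec\Theta_k\prec I,\ K^\top K\preceq I}\ \tfrac12\big\|G_\Theta^{-1/2}(\Sigma^{1/2}-\Sigma'^{1/2}K)\big\|^2+\varphi(\Theta).$$

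This finite dimensional problem is convex, because $(D,X)\mapsto\mathrm{Tr}(D^\top X^{-1}D)$ is jointly convex on $X\succ0$. Write $w_-=w(\Sigma_0,\Sigma_1)$ and $w_+=w(\Sigma_1,\Sigma_0)$. They account for the contraction and the expansion that the task requires. Define also
$$\beta:=\tfrac12\log\frac{|\Sigma_0|}{|\Sigma_1|},\qquad\gamma:=\tfrac14\log\big(|I+\Sigma_0^{-1}G|\,|I+\Sigma_1^{-1}G|\big).$$

**Theorem 2.** *In the Gaussian setting above, with $G\succ0$,*
$$V\ge\max\{w_-,\,w_++\beta\}.\tag{19}$$
*Let $(\Theta^\pm,K^\pm)$ be feasible for the two programs, with objective values summing to at most $w_-+w_++\eta$. Define*
$$R_k^\pm=(I-\Theta_k^\pm)^{-1}-I,\qquad\rho_k=\mathcal N(0,R_k^++R_k^-).$$
*Then some feasible linear Gaussian policy satisfies*
$$J(\pi,\rho)\le w_-+w_++\tfrac\beta2+\gamma+\eta\le2V-\tfrac\beta2+\gamma+\eta.\tag{20}$$
*If $\Sigma_1-\Sigma_0$ is positive or negative semidefinite, then also $J(\pi,\rho)\le V+\frac12|\beta|+\gamma+\eta$.*

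**Proof.** *Lower bound.* Take any feasible pair, possibly non-Gaussian, with finite cost $J$. Write $x=\Sigma_0^{1/2}g$ with $g\sim\mathcal N(0,I)$. The matrix $K=\Sigma_1^{-1/2}\mathbb E[yg^\top]$ is a contraction, and
$$D:=\mathbb E[Sg^\top]=\Sigma_1^{1/2}K-\Sigma_0^{1/2}.$$
Apply Lemma 3 to the Gaussian vectors $z=Qg$, with $Q\in\mathbb R^{n\times n}$. By (2) and Lemma 2(c),
$$J\ge\sup_Q\ \min_{0\preceq\Theta_k\preceq I}\Big\{\mathrm{Tr}(Q^\top D)-\tfrac12\mathrm{Tr}(Q^\top G_\Theta Q)+\varphi(\Theta)\Big\},$$
where $\varphi=+\infty$ if some $I-\Theta_k$ is singular.

The expression is concave and continuous in $Q$. It is convex and lower semicontinuous in $\Theta$, which ranges over a compact convex set. Sion's minimax theorem [20] lets us exchange the two operations. Where $\varphi$ is finite, replacing $\Theta_k$ by $\Theta_k+tI$ increases $G_\Theta$ and changes $\varphi$ by $o(1)$ as $t\downarrow0$. We may therefore take the infimum over $0\prec\Theta_k\prec I$. The supremum over $Q$ is then $\frac12\|G_\Theta^{-1/2}D\|^2+\varphi(\Theta)$, so $J\ge w_-$.

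Given $u$, the vectors $x$ and $y$ differ by a constant. Hence $\mathcal I(y;u)=\mathcal I(x;u)-\beta$. The same argument with $z$ linear in $y$ gives $J-\beta\ge w_+$. This proves (19).

*Combining the two solutions.* Let $\Theta_k=I-(I+R_k^++R_k^-)^{-1}$. Then $\Theta_k\succeq\Theta_k^\pm$, so $G_{\Theta^\pm}\preceq G_\Theta\preceq G$. Since $|I+R_k^++R_k^-|\le|I+R_k^+|\,|I+R_k^-|$, we also have $\varphi(\Theta)\le\varphi(\Theta^+)+\varphi(\Theta^-)$.

Set $F_i=G_\Theta^{-1/2}\Sigma_i^{1/2}$ for $i=0,1$. Let $M\succ0$ solve $MF_0F_0^\top M=F_1F_1^\top$, so that $F_1=MF_0O$ for an orthogonal $O$. Write $M-I=N_+-N_-$ in terms of its positive and negative parts.

We use the inequality $\mathrm{Tr}(XK)\le\mathrm{Tr}X$, valid for $X\succeq0$ and any contraction $K$. It gives
$$\mathrm{Tr}\big[(N_-F_0)^\top(F_0-F_1K)\big]\ge\mathrm{Tr}\big[F_0^\top N_-(I-M)F_0\big]=\|N_-F_0\|^2,$$
$$\mathrm{Tr}\big[(N_+F_0O)^\top(F_1-F_0K)\big]\ge\mathrm{Tr}\big[F_0^\top N_+(M-I)F_0\big]=\|N_+F_0\|^2 .$$
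By the Cauchy–Schwarz inequality and $N_+N_-=0$,
$$\|(M-I)F_0\|^2\le\|F_0-F_1K^-\|^2+\|F_1-F_0K^+\|^2 .$$
Together with the comparisons for $G_\Theta$ and $\varphi$, this yields
$$\tfrac12\|(M-I)F_0\|^2+\varphi(\Theta)\le w_-+w_++\eta.\tag{21}$$

*Constructing the policy.* Take a singular value decomposition $F_0^\top F_1=U_0\,\mathrm{diag}(s_i)\,U_1^\top$. Note that $\sum_is_i=\mathrm{Tr}(F_0^\top MF_0)$. Let $(a_i,b_i)$ be independent standard Gaussian pairs with correlations $r_i=\sqrt{s_i/(1+s_i)}$. Put
$$x=\Sigma_0^{1/2}U_0a,\qquad y=\Sigma_1^{1/2}U_1b.$$
Given $(x,y)$, draw $u$ from $\bigotimes_k\mathcal N(0,\Theta_k)$ conditioned on $\sum_kC_ku_k=y-x$. By (5) and the chain rule, the objective in (1) equals
$$\varphi(\Theta)+\mathbb E\,\mathcal D[\mathrm{law}(y|x)\|\mathcal N(x,G_\Theta)].$$
The Gaussian divergence is
$$\tfrac12\|(M-I)F_0\|^2+\sum_i\Big(s_i(1-r_i)-\tfrac12\Big)+\tfrac12\sum_i\log(1+s_i)-\tfrac12\log|F_1F_1^\top| .$$
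The first sum is nonpositive, because $s_i(1-r_i)=r_i^2/(1+r_i)\le\frac12$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$\prod_i(1+s_i)=|I+U_0^\top F_0^\top F_1U_1|\le|I+F_0^\top F_0|^{1/2}\,|I+F_1^\top F_1|^{1/2}.$$
The last two terms of the divergence are therefore at most
$$\tfrac14\log\frac{|\Sigma_0+G_\Theta|\,|\Sigma_1+G_\Theta|}{|\Sigma_1|^2}\le\gamma+\tfrac\beta2 .$$

The law of $(x,u)$ is centered Gaussian, so the policy built in Lemma 1 is linear Gaussian. Inequality (21) gives the first bound in (20), and (19) gives the second.

Finally, if $\Sigma\preceq\Sigma'$, then $K=\Sigma'^{-1/2}\Sigma^{1/2}$ is a contraction, and letting $\Theta\to0$ gives $w(\Sigma,\Sigma')=0$. In the semidefinite case one of $w_\pm$ thus vanishes, and the last claim follows from (19). ∎

**Remark 3.** The alternating algorithm of [1] first optimizes the policy for its initial prior and never increases the objective afterwards. Started from the prior of Theorem 2, all its iterates satisfy (20). In the setting of Corollary 1, $\beta$ is constant and $\gamma=O(1/T)$, so these terms disappear from the time-integrated cost as $T\to\infty$.

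## 5 Energy and Leakage over Long Horizons

In this section the system is the integrator $x_{k+1}=x_k+u_k$ in $\mathbb R^n$, and the horizon is free. If leakage is ignored, slow motion makes the energy arbitrarily small. With bounded leakage, this is possible only for translations. The relevant quantities are
$$N(S):=\sup\{\mathbb E[p^\top S]:p\text{ sub-Gaussian}\},\qquad d(\mu,\nu):=\inf_{\Pi(\mu,\nu)}N(y-x).$$

**Lemma 6.** *The value $d(\mu,\nu)$ is unchanged by translating either law. On centered laws with finite second moments, $d$ is a metric, and $W_1\le d\le\sqrt n\,W_2$, where $W_1$ and $W_2$ are the Wasserstein distances.*

**Proof.** Translation invariance and the upper bound follow from $\mathbb Ep=0$ and $\|p\|_2^2\le n$. Let $S$ be centered, and put $v=S/\|S\|$, with $v=0$ when $S=0$. By Hoeffding's lemma, $v-\mathbb Ev$ is sub-Gaussian. Hence $N(S)\ge\mathbb E\|S\|$. Finally, $N$ is even and subadditive, so symmetry is immediate and the triangle inequality follows by gluing couplings. ∎

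**Theorem 3.** *Consider the integrator, and let $d=d(\mu,\nu)$.*

(a) *For any horizon, every feasible policy with $0<\mathcal E\le d^2/n$ satisfies*
$$\mathcal L\ge\frac n2\,(s-1-\log s),\qquad s:=\frac{d^2}{n\mathcal E}.\tag{22}$$

(b) *Suppose that $h(\nu)$ is finite. Taking infima over all horizons and feasible policies, define $V_\varepsilon:=\inf(\mathcal E/2+\varepsilon\mathcal L)$ and $\mathcal E^*(b):=\inf\{\mathcal E:\mathcal L\le b\}$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{V_\varepsilon}{\sqrt\varepsilon}=d,\qquad\lim_{b\to\infty}b\,\mathcal E^*(b)=\frac{d^2}2 .$$

**Proof.** (a) Let $u$ be any square integrable input sequence, and let $S=\sum_ku_k$. For sub-Gaussian $p$ and $\alpha\in[0,1)$, put $z=\alpha p+\sqrt{1-\alpha^2}\,\xi$, with $\xi\sim\mathcal N(0,I)$ independent. Then $z$ is sub-Gaussian, so $H(z)=0$. Moreover,
$$\mathcal I(z;u)\le\mathcal I(z;p)\le-\tfrac n2\log(1-\alpha^2).$$
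Applying Lemma 3 to $\lambda u$, with $\lambda>0$, gives
$$\lambda\alpha N(S)\le\tfrac12\lambda^2\mathcal E+\mathrm{TC}(u)-\tfrac n2\log(1-\alpha^2).\tag{23}$$
For a feasible policy, $N(S)\ge d$ and $\mathrm{TC}(u)\le\mathcal L$. Optimizing over $\lambda$ yields
$$\alpha^2d^2\le2\mathcal E\big(\mathcal L-\tfrac n2\log(1-\alpha^2)\big).\tag{24}$$
The choice $\alpha^2=1-1/s$ proves (22).

(b) Take $\lambda=\varepsilon^{-1/2}$ in (23). Letting $\varepsilon\downarrow0$ and then $\alpha\uparrow1$ gives $\liminf V_\varepsilon/\sqrt\varepsilon\ge d$.

For the converse, fix a coupling with displacement $S$ and a number $t\ge1$. Define
$$\Psi_t(S):=\sup_p\{\mathbb E[p^\top S]-tH(p)\}.$$
After the substitution $u_k=\sqrt\varepsilon\,u_k'$, the objective is $\varepsilon$ times that of Problem 1 with $C_k=\sqrt\varepsilon I$. Choose $T=\lceil t/\sqrt\varepsilon\rceil$. For this system, $\varepsilon\Psi(S)\le\sqrt\varepsilon\,\Psi_t(S)$ and $G=\varepsilon TI\to0$. Theorem 1 gives
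$$V_\varepsilon\le\sqrt\varepsilon\,\Psi_t(S)+O(\varepsilon\log(1/\varepsilon)).$$
The first limit will follow once we show
$$\lim_{t\to\infty}\Psi_t(S)=N(S).\tag{25}$$

The values $\Psi_t(S)$ are nonincreasing in $t$, and they are at least $N(S)$ by Lemma 2(a). Choose $p_t$ whose objective is at least $\max\{\Psi_t(S)-1/t,0\}$. Then
$$\tfrac14\|p_t\|_2^2-n\le H(p_t)\le t^{-1}\|p_t\|_2\|S\|_2 .$$
Thus $p_t$ is bounded in $L^2$ and $H(p_t)\to0$. Along a subsequence, $(p_t,S)$ converges in law to some $(p,S)$. Since $S$ has a fixed square integrable law, the products $p_t^\top S$ are uniformly integrable. Hence $\lim_t\Psi_t(S)\le\mathbb E[p^\top S]$.

It remains to check that $p$ is sub-Gaussian. Fix $a$, and put $X(p)=e^{a^\top p-\|a\|^2/2}$. Apply Lemma 2(a) with the prior $(1-\theta)\delta_0+\theta\delta_a$, where $0<\theta\le\frac12$. This gives
$$\mathbb E\log\big(1+\theta(X(p_t)-1)\big)\le H(p_t).$$
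The integrand is continuous and bounded below, so $\mathbb E\log(1+\theta(X(p)-1))\le0$. Divide by $\theta$ and let $\theta\downarrow0$. Monotone convergence gives $\mathbb EX(p)\le1$. This proves (25) and the first limit.

We turn to the second limit. If $d=0$, then $\nu$ is a translate of $\mu$, and constant inputs over long horizons give $\mathcal E^*(b)=0$. Suppose that $d>0$. Inequality (24) gives $\liminf b\,\mathcal E^*(b)\ge d^2/2$.

Choose policies with $\mathcal E/2+\varepsilon\mathcal L=\sqrt\varepsilon(d+o(1))$. Let $(a_1,a_2)$ be a limit point of $(\mathcal E/(2\sqrt\varepsilon),\sqrt\varepsilon\mathcal L)$. Then $a_1+a_2=d$, and (24) gives $4a_1a_2\ge d^2$. Hence $a_1=a_2=d/2$, that is,
$$\mathcal E\sim d\sqrt\varepsilon,\qquad\mathcal L\sim\frac d{2\sqrt\varepsilon}.$$
Fix $\eta\in(0,1)$, and choose $\varepsilon$ so that $d/(2\sqrt\varepsilon)=(1-\eta)b$. For large $b$ the budget is met, so $\limsup b\,\mathcal E^*(b)\le d^2/(2(1-\eta))$. Let $\eta\downarrow0$. ∎

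## 6 Examples

**Example 1 (sharpness).** Consider the integrator with $\mu=\delta_0$ and $\nu=\mathcal N(0,\sigma^2I)$. The costate $p=y/\sigma$ and Lemma 6 give $d=n\sigma$.

Fix $s\ge1$. Let the $g_k\sim\mathcal N(0,\sigma^2I/(sT))$ be independent of each other and of $y\sim\nu$, and let $\bar g$ be their average. The inputs $u_k=y/T+g_k-\bar g$ sum to $y$, and
$$\mathcal E=\frac{n\sigma^2}s\Big(1+\frac{s-1}T\Big),\qquad\mathrm{TC}(u)=\frac n2\Big(T\log\Big(1+\frac{s-1}T\Big)-\log s\Big).$$
The policy built in Lemma 1 has this energy and $\mathcal L\le\mathrm{TC}(u)$. Letting $T\to\infty$ shows that (22) is sharp for every $n$ and every $s\ge1$.

Now take $s=\sigma>1$. Then $\limsup_{T\to\infty}V\le n\sigma-\frac n2(1+\log\sigma)$, whereas $\mathcal W\to n\sigma$ by (25). Thus the coefficient $n$ of the logarithm in (7) cannot be lowered below $n/2$.

**Example 2 (Gaussian priors and a mixture target).** Consider the scalar integrator. Let $V_\varepsilon^{\rm G}$ be the optimal value with a free horizon, weight $\varepsilon$ on the KL terms, and Gaussian priors of arbitrary means and variances.

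For a feasible policy of finite cost, let $u^{\rm G}$ be Gaussian with the same mean and covariance as $u$. Since $\rho$ is a Gaussian product, the total KL cost is at least
$$\mathcal D[\mathrm{law}(u)\|\rho]\ge\mathcal D[\mathrm{law}(u^{\rm G})\|\rho]\ge\mathrm{TC}(u^{\rm G}).$$
The sum of the $u_k^{\rm G}$ is Gaussian, so its value under $N$ is its standard deviation, which equals that of $S$. Applying (23) to $u^{\rm G}$ gives
$$\liminf_{\varepsilon\downarrow0}V_\varepsilon^{\rm G}/\sqrt\varepsilon\ge\sqrt{\mathrm{Var}\,\nu}-\sqrt{\mathrm{Var}\,\mu}.$$

For $\theta\in(0,1)$, take
$$\mu=\mathcal N(0,1),\qquad\nu=(1-\theta)\mathcal N(0,1)+\theta\,\mathcal N(1/\theta,1),$$
so that $\mathrm{Var}\,\nu=1/\theta$. One coupling has $S=\theta^{-1}\mathbf 1_E$, where the event $E$ has probability $\theta$. Every sub-Gaussian $p$ satisfies $\theta e^{a\mathbb E[p|E]}\le e^{a^2/2}$ for all $a$. Hence $d\le\sqrt{2\log(1/\theta)}$, and Theorem 3 gives
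$$\liminf_{\varepsilon\downarrow0}\frac{V_\varepsilon^{\rm G}}{V_\varepsilon}\ge\frac{\theta^{-1/2}-1}{\sqrt{2\log(1/\theta)}}.$$
The right-hand side tends to infinity as $\theta\downarrow0$. Gaussian priors therefore admit no universal approximation factor once the target is a mixture of two Gaussians.

## 7 Conclusion

For reachable linear systems without process noise, we reduced the global value of MI optimal density control to a static transport problem, up to logarithmic terms and an entropy increment of the target. In this problem, the classical quadratic Hamiltonian is reduced by the rate–distortion cost of the costate. The reduction gives the continuous-time limit and, for the integrator, the exact asymptotic trade-off between energy and leakage. For nondegenerate Gaussian marginals, convex optimization gives a solution within a factor two of the global optimum, up to an explicit additive term.

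We do not claim that Problem 2 is convex for $n\ge2$, or that the factor two or the coefficient $n^2m^2$ is optimal. Process noise is not covered, since part of the randomness then arrives during the motion and the inputs must be adapted to it.
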